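# L₁ Regularization Can Prevent On-Policy TD Learning from Converging on a Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$ regularization is recommended for temporal difference learning when samples are scarce, and scarce samples tend to be replayed. We ask whether soft-thresholded TD converges on a fixed batch of on-policy transitions. For $n$ independent transitions of a linear Gaussian process with $k\ge n$ features, we prove that it does not when the regularization parameter is below an explicit level. Regularized fixed points exist, but with high probability all of them are unstable. When $k/n$ is large, unregularized and $L_2$ regularized TD converge on the same batch. For a suitable process with discount $\gamma$, the level we find is asymptotically within a factor $\gamma^2$ of one that suffices for convergence.

## 1 Introduction

Painter-Wakefield and Parr [15] combined linear TD with soft-thresholding to obtain two algorithms, L1TD and L1TDAlt, whose equilibria are the $L_1$ regularized linear fixed points of Kolter and Ng [13]. Their analysis assumes a fresh, independent, on-policy transition at every step. Their motivation also covers a second use. Regularization matters most when there is little data, and an online algorithm can be run repeatedly over a stored batch.

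The second use looks harmless, since the data are on-policy and shrinkage is non-expansive. With many more features than samples, even plain TD converges on a typical Gaussian batch. It is natural to expect that adding shrinkage preserves convergence.

In this paper we show that it does not. Near a sparse fixed point, the algorithms behave like TD on the selected features alone. The selection is made by the data, from exponentially many candidates. We prove that, for an explicit $\tau\in(0,1)$, *every* set of between $(\tau^2+o(1))n$ and $n$ features is unstable on the batch. We then prove that *every* fixed point selects such a set unless the regularization parameter $\beta$ is large enough.

In one example $\tau^2=1-\gamma^2$. There the algorithms cannot converge to a solution with appreciably more than $(1-\gamma^2)n$ non-zero weights, whatever the value of $\beta$. If the rewards are noise of variance $\sigma^2$ and $k/n\to\infty$, the batch L1TD iteration fails to converge for

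$$\beta\le(1-\varepsilon)\,\gamma^2\sigma\sqrt{2\log(k/n)/n},$$

and converges, with a suitable step size, for $\beta\ge(1+\varepsilon)\,\sigma\sqrt{2\log(k/n)/n}$.

## 2 Background and Notation

This section describes the process, the fixed points of a batch, and the algorithms.

### 2.1 A Gaussian Markov Reward Process

Fix $\gamma\in(0,1)$ and $\rho\in[0,1)$. A state is a pair $(x,\xi)\in\mathbb R^k\times\mathbb R$. Its feature vector is $x$ and its reward is $\theta^Tx+\sigma\xi$. The next state is $(\rho x+\sqrt{1-\rho^2}\,y,\ \xi')$, where $y$ and $\xi'$ are fresh standard Gaussians. The stationary distribution is standard Gaussian. Section 4.2 gives a finite version.

A batch consists of $n$ independent transitions from the stationary distribution. Its feature matrix $\Phi$, next-feature matrix $\Phi'$ and rewards $R$ satisfy

$$R=\Phi\theta+\sigma\xi,\qquad \Phi-\gamma\Phi'=(1-\gamma\rho)Z,\qquad Z=\Phi-gY.$$

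Here $\Phi,Y\in\mathbb R^{n\times k}$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries, and

$$g=\frac{\gamma\sqrt{1-\rho^2}}{1-\gamma\rho},\qquad \tau^2=\frac1{1+g^2}.$$

Thus $\tau$ is the correlation between corresponding entries of $\Phi$ and $Z$. Rescaling the weights and step sizes removes the factor $1-\gamma\rho$ without changing $\beta$, so we drop it.

### 2.2 Fixed Points of a Batch

The TD errors and the mean update are

$$\delta(w)=R-Zw,\qquad G(w)=\tfrac1n\Phi^T\delta(w)=Aw+b,$$

with $A=-\Phi^TZ/n$ and $b=\Phi^TR/n$. Note that $\mathbb EA=-I$.

Let $\mathrm{SGN}(w)$ be the subdifferential of $\|w\|_1$. A *fixed point* is a vector $w$ with

$$G(w)\in\beta\,\mathrm{SGN}(w). \tag{1}$$

For a set $E$ of features, $\Phi_E$ denotes the corresponding columns and $A_{EE}$ the principal submatrix. A fixed point with support $E$ is *unstable* if $A_{EE}$ has an eigenvalue with positive real part.

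### 2.3 Replay

Let $\Psi_\nu$ be soft-thresholding at level $\nu$. The algorithms of [15] are

$$\text{L1TD:}\qquad w_{t+1}=\Psi_{\alpha_t\beta}(w_t+\alpha_t\hat G_t),$$

$$\text{L1TDAlt:}\qquad v_{t+1}=v_t+\alpha_t(w_t+\eta\hat G_t-v_t),\qquad w_t=\Psi_{\eta\beta}(v_t).$$

In *sampled replay*, $\hat G_t=\varphi_i\,\delta_i(w_t)$, where $\varphi_i^T$ is row $i$ of $\Phi$ and $i$ is drawn uniformly and independently at each step. In *full replay*, $\hat G_t=G(w_t)$.

We make two assumptions throughout.

**Assumption 1** *The parameters $k$, $\theta$, $\sigma>0$ and $\beta>0$ are deterministic and may depend on $n$. They satisfy $k\ge n\ge3$, $\log k=o(n)$ and $\|\theta\|\le k\sigma$.*

**Assumption 2** *The parameters $\eta>0$ and $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$. Sampled replay has $\sum\alpha_t^2<\infty$ and may start anywhere. Full replay starts at zero.*

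Norms are Euclidean or spectral. The positive constants $c$ and $C$ may change from line to line.

## 3 Regularized Linear TD on a Batch

We first show that the algorithms cannot converge to an unstable fixed point. We then show that large supports are unstable and that small supports do not occur.

### 3.1 General Position

**Lemma 1** *For almost every batch the following hold.*

*(a) For $1\le|E|\le n$, the eigenvalues of $A_{EE}$ are distinct and non-zero. No fixed point has more than $n$ non-zero weights.*

*(b) Every fixed point has $|G_j(w)|<\beta$ off its support.*

*(c) If $w$ is a fixed point with support $E\neq\emptyset$ and $\ell^T$ is a left eigenvector of $A_{EE}$, then the $n$ numbers $(\Phi_E\ell)_i\,\delta_i(w)$ are not all equal.*

*(d) The set of fixed points is finite and non-empty.*

PROOF (a) The determinant and discriminant of $A_{EE}$ are non-zero polynomials in $(\Phi,Y)$, as one sees by taking $Y=0$. Also, any $n+1$ equations $\Phi_j^T\delta=\pm n\beta$ in $\delta\in\mathbb R^n$ are almost surely inconsistent.

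(b) A support $E$ and signs $s$ determine a single candidate $w$ through $G_E(w)=\beta s$. Its error vector $\delta(w)$ is a function of $(\Phi_E,Y_E,R)$. Since $\sigma>0$, any other column $\Phi_j$ has a conditional density given these variables. Hence $|G_j(w)|\ne\beta$ almost surely.

(c) Multiply $\Phi$, $Y$ and $R$ on the left by an independent Haar orthogonal matrix. This preserves their law, and it leaves $A$, $b$, $w$ and $\ell$ unchanged. The first two numbers in (c) become $f(o_1)$ and $f(o_2)$, where $(o_1,o_2)$ is a uniform orthonormal pair and $f(o)=(o^T\Phi_E\ell)(o^T\delta)$.

Both $\Phi_E\ell$ and $\delta$ are non-zero, so $f$ vanishes somewhere on the sphere but not everywhere. Any two unit vectors have a common orthogonal unit vector, so $f(o_1)-f(o_2)$ is not identically zero. It is analytic on the connected manifold of orthonormal pairs, and therefore vanishes only on a null set.

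(d) Finiteness follows from (a). For $y\in\mathbb R^n$, let $w(y)$ minimize $\frac1{2n}\|\Phi w-y\|^2+\beta\|w\|_1$. The residual $y-\Phi w(y)$ is unique, and at most $n$ columns have inner product $\pm n\beta$ with it. These columns are independent. So $w(y)$ is unique, hence odd and continuous in $y$, and it has at most $n$ non-zero entries.

The residual is bounded uniformly in $y$, because $\Phi$ has rank $n$. Since any $n$ columns of $Z$ are independent, the odd continuous map $y\mapsto y-\Phi w(y)+Zw(y)$ is proper. By Borsuk's theorem it has odd degree, so it takes the value $R$. At such a $y$, the optimality condition for $w(y)$ is (1). □

### 3.2 Unstable Fixed Points Are Avoided

The next proof adapts the method of Brandière and Duflo [8]; see also Pemantle [16]. Some extra work is needed because the update is not smooth and sampled L1TD does not keep its inactive weights at zero.

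**Lemma 2** *For either algorithm and either kind of replay, almost surely, if $w_t$ converges then its limit is a fixed point that is not unstable. For sampled replay this holds on every batch with properties (a)–(c) of Lemma 1.*

PROOF Constants in this proof may depend on the batch.

*Limits are fixed points.* On the event $w_t\to w^*$, the martingale $\sum\alpha_t(\hat G_t-G(w_t))$ converges almost surely. For L1TD we have $w_{t+1}-w_t=\alpha_t(\hat G_t-\beta z_t)$, with $z_t\in\mathrm{SGN}(w_{t+1})\subseteq\mathrm{SGN}(w^*)$ for large $t$. Summing and dividing by $\sum\alpha_t$ gives (1). For L1TDAlt, the averaging recursion gives $v_t\to v^*=w^*+\eta G(w^*)$. Then $w^*=\Psi_{\eta\beta}(v^*)$, which is (1).

*The local recursion.* Fix one of the finitely many unstable fixed points $w^*$, with support $E$. Choose $\ell\ne0$ with $\ell^TA_{EE}=\lambda\ell^T$ and $\operatorname{Re}\lambda>0$. Put

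$$u_t=\ell^T(w_t-w^*)_E,\qquad x_t=\|(w_t)_{E^c}\|,\qquad M_t=\ell^T(\hat G_t-G(w_t))_E .$$

Whenever $w_{t+1}$ has the signs of $w^*$ on $E$, L1TD satisfies

$$u_{t+1}=(1+\alpha_t\lambda)u_t+\alpha_t(M_t+r_t),\qquad |r_t|\le Cx_t. \tag{2}$$

By Lemma 1(b), there is a small closed ball $U$ around $w^*$ on which the signs on $E$ are constant and $|G_j|\le\beta-c$ for $j\notin E$.

For L1TDAlt, take instead a small ball around $v^*$. There $x_t=0$, and (2) holds with $\eta\alpha_t$ in place of $\alpha_t$. The arguments below therefore cover both algorithms.

*Full replay.* Inside $U$, each inactive weight loses at least $c\alpha_t$ in magnitude per step until it is zero, and then stays zero. A run converging to $w^*$ thus eventually satisfies $u_{t+1}=(1+\alpha_t\lambda)u_t$. This forces $u_t=0$ at some finite $t$.

Fix $t$ and the sign patterns of $w_1,\dots,w_t,w^*$. There are countably many such choices. For each, $w_t$ and $w^*$ are affine functions of $R$. The linear part of $\ell^Tw^*_E$ is $-(\Phi_E\ell)^T/(n\lambda)\neq0$.

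Replace $(\Phi,Y)$ by $(p\Phi,pY)$ with $p>0$. This linear part is multiplied by $1/p$, whereas that of $\ell^T(w_t)_E$ is a polynomial in $p$. The two agree for only finitely many $p$. So the linear part of $u_t$ is non-zero for almost every $(\Phi,Y)$. Since $R$ has a conditional density, $u_t\ne0$ almost surely.

*Sampled replay.* By Lemma 1(c), we may shrink $U$ so that $|M_t|\le C$ and $\mathbb E_t|M_t|^2\ge c$ on $U$. Here $\mathbb E_t$ conditions on the past. For $w_t\in U$ and large $t$, equation (2) holds. Moreover, $|\Psi_\nu(y)|\le|y-\nu z|$ for every $|z|\le1$. Applying this to each inactive weight, with $z$ its sign, gives

$$\mathbb E_tx_{t+1}^2\le x_t^2-c\alpha_tx_t+C\alpha_t^2. \tag{3}$$

Let $\mathcal A_t$ be the event that the run stays in $U$ from time $t$ on and converges to $w^*$. For a large constant $C_1$, inequality (3) gives $\mathbb E_tx_{t+1}\le x_t-c\alpha_t$ whenever $x_t>C_1\alpha_t$. Since $\sum\alpha_t=\infty$, supermartingale convergence shows that, almost surely on $\mathcal A_{t_0}$, there are infinitely many $t$ with $x_t\le C_1\alpha_t$.

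Condition on the past at a large $t$ with $w_t\in U$ and $x_t\le C_1\alpha_t$. From the first exit from $U$ onward, redefine $x_j=r_j=0$ and let the $M_j$ be independent random signs. Inequality (3) remains valid. For $j\ge t$ set

$$B_j=\prod_{i=t}^j(1+\alpha_i\lambda),\qquad d_j=\frac{\alpha_j}{B_j},\qquad d^2=\sum_{j\ge t}|d_j|^2,\qquad W=u_t+\sum_{j\ge t}d_jM_j .$$

The sequence $|B_j|\ge1$ is increasing. On $\mathcal A_t$, dividing (2) by $B_j$ and summing gives $W=-\sum d_jr_j$.

We have $\mathbb E_t|W|^2\ge c(|u_t|^2+d^2)$, and Burkholder's inequality gives $\mathbb E_t|W|^4\le C(|u_t|^2+d^2)^2$. By the Paley–Zygmund inequality, $|W|\ge cd$ with probability at least some $p_0>0$ independent of $t$.

On the other hand, sum (3) with the decreasing weights $1/|B_j|$. This gives

$$\mathbb E_t\sum_{j\ge t}|d_jr_j|\le C\frac{x_t^2}{|B_t|}+C\sum_{j\ge t}\alpha_j|d_j|\le Cd\Big(\sum_{j\ge t}\alpha_j^2\Big)^{1/2}=o(d).$$

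Hence $\mathbb P_t(\mathcal A_{t_0})\le\mathbb P_t(\mathcal A_t)\le1-p_0/2$ at all sufficiently large such times. But Lévy's zero-one law says that $\mathbb P_t(\mathcal A_{t_0})\to1$ almost surely on $\mathcal A_{t_0}$. So $\mathbb P(\mathcal A_{t_0})=0$ for every $t_0$. □

### 3.3 Large Supports Are Unstable

A limiting spectral law describes one set of features chosen in advance. To cover every set the algorithm might choose, we prove a large deviation bound at speed $n^2$. The method follows Ben Arous and Zeitouni [6].

**Lemma 3** *For every $\kappa>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn^2}$. For every $E$ with $(\tau^2+\kappa)n\le|E|\le n$, the matrix $A_{EE}$ has an eigenvalue with positive real part.*

PROOF There are at most $(k+1)^n=e^{o(n^2)}$ such sets, so it suffices to treat one set, of size $m$. Put $\nu=n-m$. By passing to subsequences we may assume $\nu/m\to a$, where $1\le1+a<\tau^{-2}$.

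*The eigenvalue density.* Let $z_1,\dots,z_m$ be the eigenvalues of $\tau(1-\tau^2)^{-1}\Phi_E^TZ_E$, which is a negative multiple of $A_{EE}$. We use the result of Akemann, Phillips and Sommers [2, equations (2.9)–(2.14)]. On configurations with $p$ conjugate pairs and $m-2p$ real points, the joint density is

$$C_{m,\nu}\,2^p\prod_{i<j}|z_i-z_j|\prod_i\omega(z_i)\chi(z_i),\qquad \omega(z)=|z|^{\nu/2}K_{\nu/2}(|z|)\,e^{\tau\operatorname{Re}z}. \tag{4}$$

Here $K$ is the modified Bessel function, $C_{m,\nu}$ does not depend on $p$, and for $y=\operatorname{Im}z$,

$$\chi(z)^2=\int_0^\infty e^{4ty^2}\operatorname{erfc}(2\sqrt t\,|y|)\,\pi_z(t)\,dt,\qquad \pi_z(t)=\frac{e^{-2t|z|^2-1/(4t)}K_{\nu/2}(2t|z|^2)}{2t\,K_{\nu/2}(|z|)^2}.$$

Macdonald's product formula says that $\pi_z$ is a probability density. For $|z|\ge1$ the function $e^{2t+1/(4t)}\pi_z(t)$ is decreasing, so $\pi_z$ gives $[0,1]$ mass at least $1/3$. Since $c/(1+u)\le e^{u^2}\operatorname{erfc}(u)\le1$ for $u\ge0$, we obtain

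$$\chi\le1,\qquad \chi(z)^2\ge c/(1+|z|)\quad\text{for }|z|\ge1. \tag{5}$$

Write $z=m\zeta$ and $\omega_m(\zeta)=m^{-\nu/2}\omega(m\zeta)$. The integral representation of $K$ gives

$$\omega_m(\zeta)=e^{m\tau\operatorname{Re}\zeta}\int_0^\infty e^{-mf(t)}\,\frac{dt}t,\qquad f(t)=\frac{t^2}2+\frac{|\zeta|^2}{2t^2}-\frac\nu m\log t.$$

Direct minimization shows that $\min f-\tau\operatorname{Re}\zeta=Q(\zeta)+o(1)(1+|\zeta|)$, where

$$Q(\zeta)=\tfrac12\sqrt{4|\zeta|^2+a^2}-\frac a2\log\frac{a+\sqrt{4|\zeta|^2+a^2}}2-\tau\operatorname{Re}\zeta .$$

This function grows linearly. By Laplace's method, $m^{-1}\log\omega_m\to-Q$ uniformly on compact subsets of $\mathbb C\setminus\{0\}$.

For a global bound, use $e^{-mf}\le e^{-(m-1)\min f}e^{-f}$ and $\int e^{-f}dt/t\le C(1+|\zeta|^{-1/2})$. For each $\varepsilon>0$ and large $m$, this yields

$$\omega_m(\zeta)\le(1+|\zeta|^{-1/2})\,e^{-mQ_\varepsilon(\zeta)},\qquad Q_\varepsilon(\zeta)=Q(\zeta)-\varepsilon(1+|\zeta|). \tag{6}$$

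*The equilibrium measure.* Define

$$I(\mu)=\iint\tfrac12\big(Q(\zeta)+Q(\zeta')-\log|\zeta-\zeta'|\big)\,d\mu(\zeta)\,d\mu(\zeta').$$

This functional has a unique minimizer $\mu_*$ among probability measures [18, Theorem I.1.3]. Akemann, Byun and Kang [1, Theorem 1 and (3.3)–(3.7), with $A=2$, $B=2\tau$] identify it. It has density $\pi^{-1}(4|\zeta|^2+a^2)^{-1/2}$ on a filled ellipse symmetric about the real axis. With $r=\sqrt{1+a}$, the leftmost point of the ellipse is

$$\frac{\tau(1+r^2)-(1+\tau^2)r}{1-\tau^2}=\frac{(\tau r-1)(r-\tau)}{1-\tau^2}<0 .$$

So $\mu_*$ is not supported in $H=\{\operatorname{Re}\zeta\ge0\}$.

*Comparison of masses.* Express (4) in the variables $\zeta_i$ and drop the factors common to all configurations. Let $\mathcal Z$ be the total mass and $\mathcal Z_H$ the mass of configurations inside $H$. We must bound $\mathcal Z_H/\mathcal Z$.

Let $\mu$ be $\mu_*$ conditioned on $|\operatorname{Im}\zeta|\ge\varepsilon$. Draw $\lfloor m/2\rfloor$ independent points from its upper half and add their conjugates. If $m$ is odd, also add a uniform point of $[1,2]$. Jensen's inequality with this trial distribution, together with (5), gives $\log\mathcal Z\ge-m^2I(\mu)-o(m^2)$. Letting $\varepsilon\to0$,

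$$\liminf m^{-2}\log\mathcal Z\ge-I(\mu_*).$$

For small $\varepsilon$, define $I_\varepsilon$ like $I$, but with $Q_\varepsilon$ in place of $Q$ and the integrand truncated above at $1/\varepsilon$. By (5) and (6), a configuration with empirical measure $\hat\mu$ has weight at most

$$2^m\exp\big(-m^2I_\varepsilon(\hat\mu)+m/\varepsilon\big)\prod_i(1+|\zeta_i|^{-1/2})e^{-Q_\varepsilon(\zeta_i)}.$$

The last product integrates to $e^{O(m)}$. Hence

$$\limsup m^{-2}\log\mathcal Z_H\le-\inf_{\mu(H)=1}I_\varepsilon(\mu).$$

For some $\varepsilon$ this infimum exceeds $I(\mu_*)$. Otherwise there would be measures $\mu_\varepsilon$ on $H$ with $I_\varepsilon(\mu_\varepsilon)\le I(\mu_*)+\varepsilon$, along a sequence $\varepsilon\downarrow0$. They are tight because $Q$ grows linearly. The truncated integrands are bounded and continuous, and they increase to that of $I$. A limit point would therefore be supported in $H$ and have energy at most $I(\mu_*)$, contradicting uniqueness. Thus $\mathcal Z_H/\mathcal Z\le e^{-cm^2}$. □

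### 3.4 Small Supports Do Not Occur

Let $N$ be a standard Gaussian. Define $q$, $\bar\sigma$ and $\beta_*$ by

$$k\,\mathbb P(|N|>q)=\tau^2n,\qquad \bar\sigma^2=\sigma^2+(1-\tau^2)\|\theta\|^2,\qquad \beta_*=(1-\tau^2)\frac{\bar\sigma q}{\sqrt n}. \tag{7}$$

As $k/n\to\infty$ we have $q\sim\sqrt{2\log(k/n)}$.

Problem (1) is not a convex program and need not have a unique solution, so we count its solutions directly. We use the Kac–Rice formula [3, Theorem 6.2]. Let $F$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Suppose that each $F(x)$ has a density $p_x$, and that almost surely no zero of $F$ has a singular Jacobian. Then the expected number of zeros in a Borel set $B$ is

$$\int_B\mathbb E\big[\,|\det F'(x)|\ \big|\ F(x)=0\,\big]\,p_x(0)\,dx .$$

**Lemma 4** *For every $\varepsilon\in(0,1)$ there are $\kappa,c>0$ such that the following holds for large $n$. If $\beta\le(1-\varepsilon)\beta_*$, then with probability at least $1-e^{-cn}$ every fixed point has more than $(\tau^2+\kappa)n$ non-zero weights.*

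PROOF Take $\kappa\le\varepsilon(1-\tau^2)/4$. Until the last line, constants do not depend on $\kappa$.

Fix a support $E$ of size $m\le(\tau^2+\kappa)n$ and signs $s$. Put $z_E=s$ and $w_{E^c}=0$. By Lemma 1, fixed points with this pattern correspond to zeros of

$$F(\delta,w_E,z_{E^c})=\big(\Phi^T\delta-n\beta z,\ \ \delta-R+Zw\big)\in\mathbb R^{k+n}$$

on the domain where $\delta\ne0$, $s_jw_j>0$ on $E$, and $|z_j|<1$ off $E$. The absolute Jacobian determinant is $(n\beta)^{k-m}|\Delta|$, where $\Delta=\det(\Phi_E^TZ_E)$. It is almost surely non-zero.

*The density.* At a point of the domain, set

$$D=\|\delta\|,\qquad h=n\beta z/D,\qquad \tilde w=w-\theta,\qquad S^2=\sigma^2+g^2\|w\|^2,\qquad T^2=S^2+\|\tilde w\|^2 .$$

Minimizing over $w$ shows that $T\ge\bar\sigma$. Assumption 1 gives $T/S\le Ck$.

The vector $\Phi^T\delta/D$ is standard Gaussian. Condition on its being $h$, and consider $R-Zw=-\Phi\tilde w+gYw+\sigma\xi$. Its component along $\delta$ has mean $-h^T\tilde w$ and variance $S^2$. Its $n-1$ orthogonal components have mean zero and variance $T^2$. All of these components are independent. The density of $F$ at zero is therefore

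$$(2\pi)^{-(k+n)/2}D^{-k}\,T^{-n}\,\frac TS\,e^{-J/2},\qquad J=\|h\|^2+\frac{(D+h^T\tilde w)^2}{S^2}. \tag{8}$$

The exponent $J$ is the least squared norm of a data vector $(\Phi,Y,\xi)\in\mathbb R^{2nk+n}$ for which $F=0$. Outside an event of probability $e^{-cn}$, the actual data vector has squared norm at most $6nk$. We therefore need only count zeros with $J\le6nk$.

*The determinant.* Conditioning on $F=0$ fixes the projection $y$ of the data onto a subspace of dimension $n+k$, with $\|y\|^2=J$. The orthogonal part keeps its law.

A displacement within this subspace changes $\Phi$ by $\delta a_1^T+a_2\tilde w^T$ and $Z$ by $\delta a_1^T+a_2(\tilde w+g^2w)^T$, for some vectors $a_1,a_2$. It thus changes

$$\begin{pmatrix}\Phi_E^T&0\\ I&Z_E\end{pmatrix}$$

by a matrix of rank at most four. This block matrix has determinant $\pm\Delta$, so $\Delta$ is a polynomial of degree at most four in $y$.

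For such a polynomial $f$, the Hermite expansion and the Cauchy–Schwarz inequality give $f(y)^2\le C(n+k)^4(1+\|y\|)^8\,\mathbb Ef^2$, with the expectation over a standard Gaussian. Consequently

$$\mathbb E\big[\,|\Delta|\ \big|\ F=0\,\big]\le k^C(\mathbb E\Delta^2)^{1/2}.$$

Let $V=\Phi_E^T\Phi_E$. Given $\Phi_E$, the variable $\Delta$ has the law of $\det V\cdot\det(I-gV^{-1/2}\Gamma)$, where $\Gamma$ is an $m\times m$ standard Gaussian matrix. Distinct principal minors of $\Gamma$ are orthogonal, and one of order $j$ has second moment $j!$. Diagonalizing $V$, we get

$$\mathbb E[\Delta^2\mid\Phi_E]=\det V\sum_{j=0}^mg^{2j}\,j!\;e_{m-j}(V),$$

where $e_i(V)$ is the sum of the principal minors of order $i$.

The leading minors of $V$ are the partial products of independent variables $\chi^2_n,\chi^2_{n-1},\dots$. Writing $(n)_m=n!/(n-m)!$, it follows that

$$\mathbb E\Delta^2=(n)_m\sum_{j=0}^mg^{2j}(m)_j\,(n+2)_{m-j}\le(n+2)^2\,(n)_m^2\sum_{j=0}^m\Big(\frac{g^2m}{n-m}\Big)^j .$$

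Since $g^2\tau^2=1-\tau^2$, the ratio in the last sum is at most $1+C\kappa$. Therefore

$$\mathbb E\big[\,|\Delta|\ \big|\ F=0\,\big]\le k^Ce^{C\kappa n}(n)_m. \tag{9}$$

*The integral.* Let $\mu_i=(\sqrt n/\bar\sigma)(1+1/n)^{-i}$ for $i\ge0$. Since $T\ge\bar\sigma$, at each point of the domain some $\mu=\mu_i$ satisfies $\mu\le\sqrt n/T\le(1+1/n)\mu$. Put $u=h+\mu\tilde w$. Completing the square gives

$$J\ge\|h\|^2+2\mu(D+h^T\tilde w)-\mu^2S^2=\|u\|^2+2\mu D-\mu^2T^2 .$$

Hence

$$T^{-n}e^{-J/2}\le e\,(e/n)^{n/2}\mu^n\,e^{-\mu D}\,e^{-\|u\|^2/2}. \tag{10}$$

We bound the left side by the sum of the right sides over all $i$, and integrate each term over the whole domain.

For fixed $\delta$ and $\mu$, change variables from $(w_E,z_{E^c})$ to $u$. Then

$$(n\beta)^{k-m}D^{-k}\,dw_E\,dz_{E^c}=(\mu D)^{-m}\,du .$$

The image is the set where $s_j(u_j+\mu\theta_j)>n\beta/D$ on $E$ and $|u_j+\mu\theta_j|<n\beta/D$ off $E$. These sets are disjoint for different $(E,s)$.

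For a standard Gaussian vector $u$, let $P_m(\mu,t)$ be the probability that exactly $m$ of the numbers $|u_j+\mu\theta_j|$ exceed $t$. Sum over all patterns of size $m$, and integrate $\delta$ in polar coordinates with $r=\mu D$. Stirling's formula gives $n!\,2^{1-n/2}(e/n)^{n/2}/\Gamma(n/2)=O(n)$. By (8)–(10), the expected count is therefore at most

$$k^Ce^{C\kappa n}\sum_{i\ge0}\int_0^\infty P_m\Big(\mu_i,\frac{n\beta\mu_i}r\Big)\,\frac{r^{n-m-1}e^{-r}}{(n-m-1)!}\,dr. \tag{11}$$

*Each integral is small.* In (11), $r$ has the Gamma distribution with shape $n-m$. Except with probability $e^{-cn}$, we have $r\ge(1-\varepsilon/2)(1-\tau^2)n$. For such $r$, definition (7) gives $n\beta\mu_i/r\le(1-\varepsilon/2)q$.

Shifting a Gaussian only increases its two-sided tail. So each coordinate independently exceeds the threshold with probability at least

$$\mathbb P\big(|N|>(1-\varepsilon/2)q\big)\ge(1+c_0)\tau^2n/k .$$

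Here $c_0>0$ is a constant, because $q$ and the hazard rate of $|N|$ are both bounded below. If $\kappa\le c_0\tau^2/2$, Chernoff's bound shows that each integral in (11) is at most $e^{-cn}$.

Since $m<k$, we also have $P_m(\mu,t)\le kt$. So the $i$th integral is at most $k^C(1+1/n)^{-i}$. Take the geometric mean of the two bounds and sum over $i$ and $m$. The total is at most $k^Ce^{C\kappa n-cn/2}$. Choosing $\kappa$ small and using $\log k=o(n)$ completes the proof. □

### 3.5 Non-Convergence

We can now state the main result.

**Theorem 1** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1 and 2 there is $c>0$ such that, for large $n$, the batch has the following properties with probability at least $1-e^{-cn}$.*

*(a) Under either kind of replay, L1TD and L1TDAlt have probability zero of converging to a vector with $(\tau^2+\varepsilon)n$ or more non-zero weights.*

*(b) If $\beta\le(1-\varepsilon)\beta_*$, then fixed points exist and all of them are unstable. Under either kind of replay, L1TD and L1TDAlt converge with probability zero.*

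*(c) If $k\ge100n/\tau^2$, then under sampled replay unregularized TD converges almost surely. So does $L_2$ regularized TD, with any positive coefficient.*

PROOF Part (a) follows from Lemmas 1–3. For (b), take $\kappa$ from Lemma 4. By Lemmas 1 and 4, fixed points exist and each has between $(\tau^2+\kappa)n$ and $n$ non-zero weights. By Lemma 3 they are all unstable, and Lemma 2 applies.

For (c), we use the standard Gaussian singular value bounds [19, Corollary 5.35]. With probability $1-e^{-cn}$, the singular values of $\Phi$ lie within $2\sqrt n$ of $\sqrt k$, and $Y$ has norm at most $3\sqrt n$ on the row space of $\Phi$. Both $\sqrt n$ and $g\sqrt n$ are at most $\sqrt k/10$. Hence, for every unit vector $y$,

$$y^TZ\Phi^Ty\ge0.64k-0.36k>0 .$$

The errors $\delta_t=\delta(w_t)$ of unregularized TD therefore satisfy

$$\mathbb E_t\|\delta_{t+1}\|^2\le(1-c\alpha_t+C\alpha_t^2)\|\delta_t\|^2,$$

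with constants depending on the batch. So $\delta_t\to0$ almost surely. Now $w_t-w_0$ stays in the row space of $\Phi$, on which $Z$ is injective. Hence $w_t$ converges.

The non-zero eigenvalues of $A$ are those of $-Z\Phi^T/n$. So for any $\beta_2>0$, all eigenvalues of $A-\beta_2I$ have negative real part. The same supermartingale argument, with a quadratic Lyapunov function for this matrix, proves convergence of $L_2$ regularized TD. □

### 3.6 Strong Regularization

The next result limits how much the level $\beta_*$ could be raised.

**Theorem 2** *Let $L=\log(k/n)\to\infty$, let $\theta$ have $o(n/L^2)$ non-zero entries, and fix $\varepsilon>0$. Suppose that*

$$\beta\ge(1+\varepsilon)\sqrt{\sigma^2+g^2\|\theta\|^2}\,\sqrt{2L/n}.$$

*Then, with probability tending to one, there is a fixed point whose support $E$ satisfies $\|A_{EE}+I\|=o(1)$. If $\theta=0$, full replay of L1TD with $\alpha_t=1$ converges to it geometrically.*

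PROOF Put $m=\lceil n/L^2\rceil$, so that $m\log(ek/m)=o(n)$. Apply Bernstein's inequality and a union bound over nets of sparse unit vectors, as for restricted isometries [19]. With probability tending to one, every $2m\times2m$ submatrix of $I+A$ has norm $o(1)$.

Given $\xi$ and $Y$, the entries of $G(\theta)=\Phi^T(\sigma\xi+gY\theta)/n$ are independent centered Gaussians. With probability tending to one, their variance is $(1+o(1))(\sigma^2+g^2\|\theta\|^2)/n$. Let $\beta'=\beta(1+\varepsilon/2)/(1+\varepsilon)$. The conditional mean of $\|\Psi_{\beta'}(G(\theta))\|^2$ is then at most $k\beta^2e^{-(1+\varepsilon/2)L}=o(\beta^2m)$. By Markov's inequality we may assume $\|\Psi_{\beta'}(G(\theta))\|=o(\beta\sqrt m)$.

Let $\mathcal K$ be the closed set of vectors $w$ with at most $m$ non-zero entries and $\|w-\theta\|\le\beta\sqrt m$. For $w\in\mathcal K$, put $y=w+G(w)$. Then $y-\theta=G(\theta)+(I+A)(w-\theta)$. So $\Psi_{\beta'}(y-\theta)$ has norm $o(\beta\sqrt m)$ on every set of $2m$ coordinates. In particular, fewer than $m/2$ coordinates outside the support of $\theta$ have $|y_j|>\beta$. Also,

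$$|\Psi_\beta(y)_j-\theta_j|\le|\Psi_{\beta'}(y-\theta)_j|+2\beta\,\mathbf 1\{\theta_j\ne0\}.$$

Thus $w\mapsto\Psi_\beta(w+G(w))$ maps $\mathcal K$ into itself. Any two inputs, and any two outputs, are supported on a common set of $2m$ coordinates. The map is therefore a contraction with factor $o(1)$. Its fixed point satisfies (1), and $0\in\mathcal K$ when $\theta=0$. □

## 4 Examples

### 4.1 Two Processes

When $\rho=0$, successive states are independent and $\tau^2=1/(1+\gamma^2)$. Theorem 1 applies for every $\gamma>0$. So the failure requires neither slow mixing nor a long horizon.

When $\rho=\gamma$, we have $\tau^2=1-\gamma^2$. For $\theta=0$ and $k/n\to\infty$,

$$\beta_*\sim\gamma^2\sigma\sqrt{2\log(k/n)/n},$$

and Theorems 1 and 2 give the two bounds in the introduction. At $\gamma=0.99$ they differ by about two percent. At the same discount, and for any $\theta$ allowed by Assumption 1, a convergent run on a large batch retains fewer than one feature per fifty transitions.

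### 4.2 A Finite Process

The analysis in [15] assumes a finite, mixing process with linearly independent features. Our conclusions for sampled replay hold for such processes too.

Fix $n$ and $k$. Partition the state space into finitely many cells of positive measure, with small cells covering a large ball. Give each cell the features and reward of one of its points. Take the transition probabilities from the stationary law of a pair of successive cells. All of them are positive, and for a fine partition the features are linearly independent. Rounding a Gaussian batch gives an independent on-policy batch of this finite process. As the partition is refined, the rounded batch converges in probability to the original.

It remains to check that our conclusions survive a small perturbation of the data. The conditions behind Lemma 1(a) and Theorem 1(c) are open. A limit of perturbed fixed points with pattern $(E,s)$ is an unperturbed fixed point with $G_E=\beta s$. By Lemma 1(b), its support is exactly $E$. So no new patterns appear, and the old ones persist because their inequalities are strict. Instability and Lemma 1(c) persist because the eigenvalues are simple. Lemma 2 then applies to the rounded batch.

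## 5 Related Work

Kolter and Ng [13] and Johns et al. [12] obtain guarantees when $-A$ is a P-matrix, a property that a sampled matrix can lack. Its failure does not by itself exclude a stable fixed point. Geist et al. [10] give an off-policy example with several $L_1$ regularized fixed points, and Manek and Kolter [14] exhibit off-policy failures of $L_2$ regularization. Theorem 1 concerns typical on-policy data and excludes every possible limit.

Ghavamzadeh et al. [11] prove a contraction property for a pathwise operator built from a single trajectory. There each successor state is itself updated, which is not the case for independent transitions. Xiao et al. [20] analyze overparameterized batch TD, and Brellmann et al. [9] analyze $L_2$ regularized LSTD with random features. Neither treats sets of features selected by the data.

The closest precedent for the mechanism is in theoretical ecology. Blumenthal, Rocks and Mehta [7] use the non-rigorous cavity method to predict instability in consumer-resource models with imperfectly correlated interaction matrices. Their criterion compares the number of surviving species with a squared correlation, much as Lemma 3 does. Kac–Rice counts of unstable equilibria in other random systems appear in [5, 17].

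The random matrix inputs to Lemma 3 are due to [1, 2]. The effective threshold $\beta/(1-m/n)$ implicit in (11) is familiar from the state evolution of the Lasso [4]. To our knowledge, the instability of all $L_1$ regularized fixed points, and the resulting failure of replay, have not been shown before.

## 6 Conclusion

We have shown that soft-thresholding can make TD fail to converge on a typical on-policy batch on which it otherwise converges. TD is stable with many more features than samples. A weak $L_1$ penalty reduces the number of active features to a range in which every choice of features is unstable.

Our proofs rely on Gaussian features. They do not settle the interval between the levels of Theorems 1 and 2, although we conjecture that, for $\theta=0$ and $k/n\to\infty$, a stable fixed point appears as soon as $\beta$ exceeds $(1+\varepsilon)\beta_*$. We also leave open whether the non-convergent iterates remain bounded.
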